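# Sharp Generalization of Transductive Learning with Split-Dependent Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Transductive Local Rademacher Complexity (TLRC) bound controls the test loss by the training loss and the fixed point $r^*$ of a sub-root function. This bound and its later refinements require the function class to be fixed before the sample is split. The requirement excludes graph models that propagate training labels, as well as kernels learned from those labels.

We remove this requirement and determine the cost of doing so. The class may depend on the split, with a total influence $B$ on each point. The TLRC condition is imposed on each possible class separately, never on their union. For bounded losses, we prove that the remainder is of order $r^*+(B^2r^*)^{1/3}$. For the squared loss, under the local condition on the prediction class, it is of order $(1+B)r^*\log(e/r^*)$. Both bounds have a confidence term of order $(1+B)x/\min\{m,u\}$. Matching lower bounds show that the cube root, the logarithm and the confidence term are all necessary. We apply the results to kernel learning with label-dependent features and to label propagation on arbitrary graphs.

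## 1 Introduction

In transductive learning, a fixed sample of $n$ points is divided at random into $m$ labeled training points and $u$ unlabeled test points. Let $k=\min\{m,u\}$. Local Rademacher complexity [4] was brought to this setting in [5]. Under the condition $m\ge Cn$, Yang [1, Theorem 3.2] stated the TLRC bound

$$\textsf{Test Loss}\le(1+1/C)\,\textsf{Training Loss}+\mathcal O(r^*+x/u),$$

valid with probability $1-e^{-x}$ over a class of bounded nonnegative losses. A version for all $m,u$ with an extra logarithm appears in [2], and [3] removes that logarithm.

In all these results the class is chosen before the split. Many transductive models do not have this property. For example, a graph network often takes the observed labels of other nodes as inputs [7], so changing the split changes the function computed by each parameter value. Passing to the union of the classes over all splits can make every uniform bound vacuous (Section 3.6). This leads to the following question: *does a TLRC bound hold for classes that depend on the split, if only the complexity of each individual class is controlled?*

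We show that it does, and we find the optimal remainder.

### 1.1 Summary of Main Results

The parameter $B$, defined in Assumption 1, bounds the total influence of the split on the value of a function at one point. Fixed classes have $B=0$. Label propagation by a stochastic matrix has $B=\mathcal O(1)$ on every graph.

1. For losses in $[0,H_0]$, the condition of [1], imposed on each class separately, gives
$$\mathcal U(h)\le(1+\epsilon)\mathcal L^{(m)}(h)+\mathcal O\Big(\frac{r^*}{\epsilon}+\Big(\frac{B^2r^*}{\epsilon}\Big)^{1/3}+\frac{(H_0+B)x}{\epsilon k}\Big)\qquad\text{(Theorem 3.2)}$$
for all $m,u$ and $x\ge1$. Here $\mathcal U$ and $\mathcal L^{(m)}$ are the test and training losses.

2. For the squared loss, with $r^*$ now the fixed point for the prediction class,
$$\mathcal U(\ell_f)\le(1+\epsilon)\mathcal L^{(m)}(\ell_f)+\mathcal O_\epsilon\Big((1+B)\Big(r^*\log\frac e{r^*}+\frac xk\Big)\Big).\qquad\text{(Theorem 3.3)}$$
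Consequently, the spectral rates of [1] hold for label-dependent kernels up to a factor $(1+B)\log(ek)$.

3. Both remainders are optimal up to constants, in the parameter ranges specified in Section 3.4.

**Comparison with local complexity bounds [1–3, 5].** At $B=0$, Theorem 3.2 recovers the main theorem of [1] up to constants. It also has the logarithm-free confidence term of [3]. We claim no better rate for fixed classes. The improvement is the extension to $B>0$, which those results do not cover.

**Comparison with stability bounds.** The closest earlier work is the hypothesis set stability of Foster et al. [6] in the inductive setting. Their bounds are not localized and contain a term of order at least $m^{-1/2}$. They involve the complexity of a union of classes, a complexity in which the class changes with the Rademacher signs, or a diameter-type quantity. We use only the ordinary local complexity of one class at a time. Moreover, Assumption 1 includes the transductive form of their stability condition and also allows a single label to change a prediction by a constant.

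Single stable algorithms are studied in [8, 9] for transduction and in [10–12] for induction. We claim no novelty for a single uniformly stable predictor.

**Techniques.** We borrow the use of dyadic sample blocks from [10, 11], offset processes from [13], and the tensorization argument from [14]. The treatment of the squared loss one scale at a time is in the spirit of [15]. Our main step hides a block of the split and subtracts from each loss the largest change that the block could cause. The resulting lower bounds increase as the block shrinks. Their increments are nonnegative and sum to at most the original loss, so a single localization term pays for all scales.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The indicator of a set $A$ is $\mathbf 1_A$. Functions on the full sample are vectors in $\mathbb R^n$, and operations on them are coordinatewise. We put $\mathrm{Av}_A(h)=|A|^{-1}\sum_{i\in A}h(i)$. The $\sigma_i$ are independent uniform signs. The symbol $c$ denotes a universal constant and $c_\epsilon$ a constant depending only on $\epsilon$. Both may change between occurrences.

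## 2 Problem Setup of Transductive Learning

The sample $\{(\mathbf x_i,y_i)\}_{i=1}^n$ is fixed, with $n=m+u$ and $m,u\ge1$. The test set is a uniformly random $u$-subset of $[n]$, and the other points form the training set. The averages of $h$ over the test set, the training set and $[n]$ are $\mathcal U(h)$, $\mathcal L^{(m)}(h)$ and $\mathcal L_n(h)$.

We describe the split by its smaller part $S$, which is the test set if $u\le m$ and the training set otherwise. Thus $S$ is a uniform $k$-subset of $[n]$.

A *split-dependent class* is a deterministic family of nonempty bounded classes $\mathcal H_R\subseteq\mathbb R^n$, indexed by the sets $R\subseteq[n]$ with $|R|\le k$. The learner uses $\mathcal H_S$. The other members describe the model after some points of $S$ have been moved to the other side. The family may depend on all features and labels.

**Assumption 1 (Main Assumption).** The family has *influence at most $B$*. That is, there are $\beta\ge0$ and a nonnegative matrix $\mathbf W$ with zero diagonal such that

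$$k\beta+\max_i\sum_jW_{ij}\le B$$

and the following holds. For every $k$-set $S$ and $h\in\mathcal H_S$, one can choose $h_R\in\mathcal H_R$ for all $R\subseteq S$, with $h_S=h$ and

$$|h_R(i)-h_{R'}(i)|\le\beta|S\setminus R'|+\sum_{j\in R\setminus R'}W_{ij},\qquad R'\subseteq R\subseteq S,\quad i\in[n].\tag{1}$$

There are two basic examples.

- **Parametrized models.** Let $\mathcal H_R=\{h_{w,R}\}_w$, where $|h_{w,R}(i)-h_{w,R\setminus\{j\}}(i)|\le\beta+W_{ij}$. Keeping $w$ fixed gives (1).
- **Stable hypothesis sets [6].** Suppose that after one swap in $S$, every function of the old class is within $\beta_0$ of a function of the new class in the supremum norm. For $|R|<k$, let $\mathcal H_R$ be the class of a fixed $k$-set containing $R$. We can choose $h_R$ with $\|h_R-h\|_\infty\le\beta_0|S\setminus R|$. Hence (1) holds with $\beta=2\beta_0$ and $\mathbf W=0$.

The zero diagonal excludes a model that simply copies each training label into its own prediction. The column sums of $\mathbf W$ are unrestricted, so one point may strongly influence all the others.

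### 2.1 Sampling Blocks of the Split

Let $q=\lfloor n/k\rfloor\ge2$. For $s\in[k]$, an *$s$-block* is a set with $s$ points in $S$ and $(q-1)s$ points outside $S$. Let $J$ be a uniformly random $s$-block given $S$. Since $(q-1)k\le n-k$,

$$\Pr[j\in J\mid S]\le s/k,\qquad\Pr[j\in J\mid S,\ i\in J]\le s/k\quad(j\ne i).\tag{2}$$

The pair $(S,J)$ is uniform among all admissible pairs. Therefore, given $J$ and $S\setminus J$, the set $S\cap J$ is a uniform $s$-subset of $J$.

Let $\mathcal U_J$ and $\mathcal L_J^{(m)}$ be the averages over the test and training points of $J$. For $\eta\in(0,1]$, define

$$\Lambda_J(h)=\mathcal U_J(h)-\mathcal L^{(m)}_J(h)-\eta\,\mathrm{Av}_J(h).$$

If $J'$ is a uniformly random block of a prescribed size inside $J$, then for every fixed $h$,

$$\mathbb E[\Lambda_{J'}(h)\mid S,J]=\Lambda_J(h).\tag{3}$$

### 2.2 Basic Definitions

**Definition 2.1 ([1, Definition 2.1]).** The Transductive Rademacher Complexity of a class $\mathcal G$ is

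$$\mathfrak R_k(\mathcal G)=\mathbb E_{A,\boldsymbol\sigma}\sup_{g\in\mathcal G}\frac1k\sum_{i\in A}\sigma_ig(i),$$

where $A$ is a fresh uniform $k$-subset of $[n]$. The class is held fixed in this expectation. We set $\mathfrak R_k(\emptyset)=0$.

**Definition 2.2 ([4]).** A function $\psi:[0,\infty)\to[0,\infty)$ is *sub-root* if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing. Its positive fixed point is $r^*$, with $r^*=0$ if $\psi\equiv0$. In particular, $\psi(r)\le\sqrt{rr^*}$ for $r\ge r^*$.

## 3 Detailed Technical Results

### 3.1 A Concentration Inequality for Split-Dependent Classes

**Theorem 3.1.** Let the classes $\mathcal H_R\subseteq[0,H_0]^n$ have influence at most $B$, where $H_0>0$. Let $\psi$ be sub-root with fixed point $r^*$, and suppose that

$$\mathfrak R_k\big(\{h\in\mathcal H_R:\mathcal L_n(h)\le r\}\big)\le\psi(r)\qquad\text{for all }R\text{ and all }r\ge r^*.\tag{4}$$

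Fix $\eta\in(0,1]$, $x>0$ and a positive $r\ge r^*$. Let $\theta\in\{1/k,2/k,4/k,\dots\}$ satisfy $\theta\le1$ and $B\theta\le r$. With probability at least $1-e^{-x}$, every $h\in\mathcal H_S$ with $\mathcal L_n(h)\le r$ satisfies

$$\mathcal U(h)-\mathcal L^{(m)}(h)\le2\eta r+4B\theta+\frac{720\,\psi(r)}\theta+\frac{128(H_0+B)x}{\eta k}.\tag{5}$$

The parameter $\theta$ is the relative size of the smallest hidden block. Hiding only one block would put a factor $1/\theta$ in the confidence term as well. The proof avoids this factor by using a nested sequence of blocks.

### 3.2 The First TLRC Bound for Split-Dependent Classes

**Theorem 3.2.** Let the classes $\mathcal H_R\subseteq[0,H_0]^n$ have influence at most $B$ and satisfy (4). For every $\epsilon\in(0,1]$ and $x>0$, with probability at least $1-e^{-x}$, all $h\in\mathcal H_S$ satisfy

$$\mathcal U(h)\le(1+\epsilon)\mathcal L^{(m)}(h)+c\left(\frac{r^*}\epsilon+\Big(\frac{B^2r^*}\epsilon\Big)^{1/3}+\frac{(H_0+B)(x+1)}{\epsilon k}\right).\tag{6}$$

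To recover [1, Theorem 3.2] up to constants for $x\ge1$, take $B=0$ and $\epsilon=1$, and let $\psi$ be the maximum of the two sub-root functions used there.

### 3.3 TLRC Bound for Generic Transductive Learning

We now take $\ell_f(i)=(f(i)-y_i)^2$, the loss used in [1]. Here we measure influence and complexity on the predictions. This restores a remainder that is nearly linear in the fixed point.

**Theorem 3.3.** Let the prediction classes $\mathcal F_R$ have influence at most $B$, and suppose that $\|f-\mathbf y\|_\infty\le1$ for all their members. Let $\psi$ be sub-root with fixed point $r^*\in[1/k,1]$. Suppose that for all $R$, all $f_0\in\mathcal F_R$ and all $r\ge r^*$,

$$\mathfrak R_k\big(\{f\in\mathcal F_R:\mathcal L_n((f-f_0)^2)\le r\}\big)\le\psi(r).\tag{7}$$

For every $\epsilon\in(0,1]$ and $x>0$, with probability at least $1-e^{-x}$, all $f\in\mathcal F_S$ satisfy

$$\mathcal U(\ell_f)\le(1+\epsilon)\mathcal L^{(m)}(\ell_f)+c_\epsilon(1+B)\Big(r^*\log\frac e{r^*}+\frac xk\Big).\tag{8}$$

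**Corollary 3.4.** In the setting of Theorem 3.2 or 3.3, let $\Gamma$ be the remainder in (6) or (8). Let $\mathcal H_S$ denote the loss class, and let $\widehat h$ minimize the training loss over it. With probability at least $1-2e^{-x}$,

$$\mathcal U(\widehat h)\le(1+\epsilon)^2\inf_{h\in\mathcal H_S}\mathcal U(h)+3\Gamma.$$

In the realizable case the excess risk is therefore at most $3\Gamma$. This extends [1, Theorem 3.4].

### 3.4 Sharpness of the Bounds

**Theorem 3.5.**

(a) Let $m,u$ be arbitrary, $H_0,B,r^*>0$ and $\epsilon\in(0,1]$. There is a family satisfying the hypotheses of Theorem 3.2 such that, for every split, some $h\in\mathcal H_S$ has

$$\mathcal U(h)-(1+\epsilon)\mathcal L^{(m)}(h)\ge\frac14\min\left\{\epsilon H_0,\ \max\Big\{\frac{r^*}\epsilon,\Big(\frac{B^2r^*}\epsilon\Big)^{1/3}\Big\}\right\}.$$

(b) Let $m=u$, $H_0>0$, $B\ge0$ and $3\le x\le n$. There is a family of singletons $\mathcal H_R=\{h_R\}\subseteq\{0,H_0\}^n$ with influence at most $B$ such that, with probability greater than $e^{-x}$,

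$$\mathcal L^{(m)}(h_S)=0,\qquad\mathcal U(h_S)\ge\frac16\min\Big\{H_0,\frac{(H_0+B)x}k\Big\}.$$

(c) Let $m=u$, $B\ge1$ and $4B\log(en)/k\le r^*\le1/B$. There is a parametrized model satisfying the hypotheses of Theorem 3.3 such that, with probability at least $1/2$, some $f\in\mathcal F_S$ has

$$\mathcal L^{(m)}(\ell_f)=0,\qquad\mathcal U(\ell_f)\ge\frac{Br^*}{32}\log\frac e{Br^*}.$$

Part (a) matches the first two terms of (6), including their dependence on $\epsilon$, whenever they are at most $\epsilon H_0$. For fixed $\epsilon$, part (b) matches the confidence term of (6). Taking $H_0=1$, $\mathbf y=0$ and $f=h$, it also matches that of (8). Part (c) matches the first term of (8), including the logarithm, when in addition $B\le(r^*)^{-1/2}$.

### 3.5 TLRC Bound for Transductive Kernel Learning

For each set $T\subseteq[n]$ of labeled points, let $\Phi_i(T)$ be the feature vector of point $i$ in a Hilbert space. Assume that adding or removing $j$ from $T$ changes $\Phi_i(T)$ by at most $\beta_0+V_{ij}$ in norm, where $\beta_0,V_{ij}\ge0$ and $V_{ii}=0$. The predictors are

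$$f_{w,T}(i)=\langle w,\Phi_i(T)\rangle,\qquad\|w\|\le\mu,$$

normalized so that $|f_{w,T}(i)-y_i|\le1$. Assume also that, for every $T$, the $j$-th largest eigenvalue of the matrix $n^{-1}(\langle\Phi_i(T),\Phi_{i'}(T)\rangle)_{i,i'}$ is at most $\widehat\lambda_j$.

**Corollary 3.6.** Let $B=\mu(k\beta_0+\max_i\sum_jV_{ij})$, and let $T$ be the training set. With probability at least $1-e^{-x}$, all $f=f_{w,T}$ satisfy

$$\mathcal U(\ell_f)\le2\mathcal L^{(m)}(\ell_f)+c(1+B)\left[\log(ek)\min_{1\le Q\le n}\left(\frac Qk+\mu\sqrt{\frac{\sum_{j>Q}\widehat\lambda_j}k}\right)+\frac xk\right].\tag{9}$$

The minimum is the spectral expression of [1, Corollary 3.7]. The eigenspaces may now change with the split.

### 3.6 Application to Graph Transductive Learning

Let $|y_i|\le1$, and let $\mathbf P$ be a nonnegative matrix with row sums at most one. Any power of a random walk matrix is an example. Following the self-excluded label propagation of [7], put

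$$z_i(T)=\sum_{j\in T\setminus\{i\}}P_{ij}y_j,\qquad\Phi_i(T)=\Psi_i(z_i(T)).$$

Here $\Psi_i$ is $L_0$-Lipschitz and may depend on the graph and all unlabeled features. For the predictors of Section 3.5, Corollary 3.6 applies with $B\le\mu L_0$, whatever the degrees and the propagation depth. If every Gram matrix has rank at most $r_0\ge1$, the remainder is

$$\mathcal O\big((1+\mu L_0)(r_0\log(ek)+x)/k\big).$$

A bound for the union of the classes cannot give such results. Take $m=u$, $\mathbf y\equiv1$ and the directed cycle, and consider the single predictor $z(T)$. Its loss at $i$ is the indicator that $i+1\notin T$. As $T$ varies, these losses run over all indicators of $k$-sets. The union therefore always contains a function with training loss zero and test loss one. The uniform stability coefficient is also one. In contrast, Theorem 3.2 applies with $B=1$ and $r^*=0$, and gives the remainder $\mathcal O((x+1)/k)$ at $\epsilon=1$.

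Section A lists the results we use, and Section B contains the proofs.

## A Mathematical Tools

**Theorem A.1 (Contraction, [16, Theorem 7]).** If $\varphi_1,\dots,\varphi_n$ are $L$-Lipschitz, then

$$\mathfrak R_k(\{(\varphi_i(g(i)))_i:g\in\mathcal G\})\le L\,\mathfrak R_k(\mathcal G).$$

**Theorem A.2 (Talagrand's Bernoulli minoration, see [17, Section 2]).** There is a universal $c_0>0$ with the following property. If $t_1,\dots,t_N\in[-1,1]^k$ are at pairwise Euclidean distance at least $a$, then

$$\mathbb E\max_j\langle\boldsymbol\sigma,t_j\rangle\ge c_0\min\{a\sqrt{\log N},a^2\}.$$

**Theorem A.3 (Chernoff's bound without replacement, by [18, Theorem 4]).** If $g\in[0,4]^n$ and $A$ is a uniform $k$-subset, then

$$\Pr[\mathrm{Av}_A(g)<\mathcal L_n(g)/2]\le e^{-k\mathcal L_n(g)/32}.$$

We also use that $\mathfrak R_k$ is nonnegative, monotone, invariant under translation and negation, and subadditive under sums of classes.

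## B Proofs

### B.1 Concentration on One Block

**Lemma B.1.** Let $\xi_i$ be independent, equal to $1$ and to $-1$ with probability $p/2$ each, and zero otherwise. If $\gamma\in(0,1]$ and $\mathcal D\subseteq[0,\gamma]^d$ is nonempty, then

$$\log\mathbb E\exp\Big(\sup_{g\in\mathcal D}\sum_i(\xi_i-\gamma p)g(i)\Big)\le2\,\mathbb E\sup_{g\in\mathcal D}\sum_i\xi_ig(i).$$

*Proof.* Let $F:\mathbb R\to\mathbb R$ be convex, nondecreasing and $\gamma$-Lipschitz. Put $X=F(\xi-\gamma p)-F(-\gamma p)$. Then $|X|=\xi X\le\gamma$, so

$$e^X\le1+X+X^2\le1+(1+\gamma\xi)X.$$

Let $\xi'$ have density $1+\gamma\xi$ with respect to the law of $\xi$. Then $\mathbb E\xi'=\gamma p$, and $\sigma\xi'$ has the law of $\xi$. With $\xi''$ an independent copy of $\xi'$, convexity gives

$$\log\mathbb Ee^{F(\xi-\gamma p)}\le\mathbb EF(\xi'-\mathbb E\xi')\le\mathbb EF(\sigma(\xi'-\xi''))\le\mathbb EF(2\xi).$$

The function $z\mapsto\sup_g\langle z,g\rangle$ is convex, nondecreasing and $\gamma$-Lipschitz in each coordinate. Averaging over other coordinates preserves these properties. Applying the last display to one coordinate at a time proves the lemma. □

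**Lemma B.2.** Let $K\subseteq[n]$ be fixed with $|K|=qt$, and let $A$ be a uniform $t$-subset of $K$. For a nonempty $\mathcal D\subseteq[0,a]^n$, $\eta\in(0,1]$ and either fixed sign, put

$$Z=\sup_{g\in\mathcal D}\big[\pm(\mathrm{Av}_A(g)-\mathrm{Av}_{K\setminus A}(g))-\eta\,\mathrm{Av}_K(g)\big].$$

If $0<\lambda\le\eta t/(16a)$, then $\log\mathbb Ee^{\lambda Z}\le20\lambda(k/t)\,\mathfrak R_k(\mathcal D)$.

*Proof.* Define the convex function

$$F(z)=\exp\Big(\frac\lambda t\sup_{g\in\mathcal D}\sum_{i\in K}(z_i-\eta/q)g(i)\Big).$$

Let $A'$ be a uniform $t$-subset of $K\setminus A$, and pair its points at random with those of $A$. Independent swaps within the pairs preserve the law of $(A,A')$. Jensen's inequality and convexity therefore give

$$\mathbb Ee^{\lambda Z}\le\mathbb EF(\pm(\mathbf 1_A-\mathbf 1_{A'}))\le\mathbb EF(2\boldsymbol\sigma\mathbf 1_A).$$

Let $V$ contain each point of $K$ independently with probability $1/q$. Realize $A$ and $V$ as initial segments of one random ordering of $K$. The conditional mean of $\boldsymbol\sigma\mathbf 1_V$, given $A$ and the signs on $A$, is $\kappa\boldsymbol\sigma\mathbf 1_A$, where

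$$\kappa=\frac{\mathbb E\min\{|V|,t\}}t=1-\frac{\mathbb E\big||V|-t\big|}{2t}\ge\frac12.$$

The function $z\mapsto\mathbb EF(z\boldsymbol\sigma\mathbf 1_A)$ is even and convex. Hence

$$\mathbb EF(2\boldsymbol\sigma\mathbf 1_A)\le\mathbb EF(4\kappa\boldsymbol\sigma\mathbf 1_A)\le\mathbb EF(4\boldsymbol\sigma\mathbf 1_V).$$

Apply Lemma B.1 to $(4\lambda/t)\mathcal D$, with $\gamma=\eta/4$ and $p=1/q$. This yields

$$\log\mathbb Ee^{\lambda Z}\le\frac{8\lambda}t\,\mathbb E\sup_{g\in\mathcal D}\sum_{i\in V}\sigma_ig(i).$$

Adding coordinates with independent signs cannot decrease the last expectation. We may thus extend $V$ to a Bernoulli$(1/q)$ subset of $[n]$. Given its size, cut it at random into $\lceil|V|/k\rceil$ pieces of size at most $k$. Each piece contributes at most $k\mathfrak R_k(\mathcal D)$. Finally, $\mathbb E\lceil|V|/k\rceil\le1+n/(qk)\le5/2$. □

### B.2 The First TLRC Bound for Split-Dependent Classes

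For an $s$-block $J$, define

$$b_J(i)=2\beta s+\sum_{j\in J}W_{ij}.$$

This vector depends only on $J$, because $s=|J|/q$. By (1), (2) and $W_{ii}=0$, a uniformly random $s$-block satisfies

$$|h-h_{S\setminus J}|\le b_J,\qquad\mathbb E[b_J(i)\mid S]\le\frac{2Bs}k,\qquad\mathbb E[b_J(i)\mid S,\ i\in J]\le\frac{2Bs}k.\tag{10}$$

**Proof of Theorem 3.1.** Put $H=H_0+B$. Let $s_0$ be the largest power of two not exceeding $k$. Put $s_l=2^{-l}s_0$, and choose $M\ge0$ so that $s_M=\theta k$.

Given $S$, draw a uniformly random chain $J_0\supseteq\dots\supseteq J_M$ in which $J_l$ is an $s_l$-block. Put $K_l=J_l\setminus J_{l+1}$, with $J_{M+1}=\emptyset$. Then $K_l$ is a $t_l$-block for a deterministic $t_l\ge s_l/2$. Given the chain and $S\setminus J_0$, the sets $S\cap K_l$ are independent uniform $t_l$-subsets of the $K_l$.

*Step 1: increasing lower bounds.* Fix $S$ and $h\in\mathcal H_S$ with $\mathcal L_n(h)\le r$. Choose the functions $h_R$ of Assumption 1 before drawing the chain. Define

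$$g_l=(h_{S\setminus J_l}-b_{J_l})_+,\qquad g_{-1}=0.$$

By (10), $0\le h-g_l\le2b_{J_l}$. For $l\ge1$, (1) gives

$$|h_{S\setminus J_l}(i)-h_{S\setminus J_{l-1}}(i)|\le2\beta s_l+\sum_{j\in K_{l-1}}W_{ij}=b_{J_{l-1}}(i)-b_{J_l}(i).$$

It follows that $0\le g_l-g_{l-1}\le2(b_{J_{l-1}}-b_{J_l})$.

Given $(S,J_l)$, the set $K_{l-1}$ is a uniform $s_l$-block disjoint from $J_l$. It contains any given point with probability at most $s_l/(k-s_l)\le2s_l/k$. Therefore

$$\Delta_l:=\mathbb E[g_l-g_{l-1}\mid S,J_l]\in[0,4Hs_l/k]^n.\tag{11}$$

This also holds for $l=0$, because $g_0\le H_0$ and $s_0>k/2$.

*Step 2: assigning the increments to disjoint blocks.* We apply (3), then condition on $(S,J_l)$, and then apply (3) again:

$$\begin{aligned}\mathbb E[\Lambda_{J_M}(g_l-g_{l-1})\mid S]&=\mathbb E[\Lambda_{J_l}(g_l-g_{l-1})\mid S]\\&=\mathbb E[\Lambda_{J_l}(\Delta_l)\mid S]=\mathbb E[\Lambda_{K_l}(\Delta_l)\mid S].\end{aligned}$$

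For the remaining part of $h$, (10) gives

$$\mathbb E[\Lambda_{J_M}(h-g_M)\mid S]\le2\,\mathbb E[\mathcal U_{J_M}(b_{J_M})\mid S]\le4B\theta.$$

Since $k/n\le1/q\le2k/n$, we also have $\mathbb E[\mathrm{Av}_{J_M}(h)\mid S]\le2\mathcal L_n(h)\le2r$. Combining these relations,

$$\mathcal U(h)-\mathcal L^{(m)}(h)\le2\eta r+4B\theta+\sum_{l=0}^M\mathbb E[\Lambda_{K_l}(\Delta_l)\mid S].\tag{12}$$

*Step 3: classes containing the increments.* Define

$$\mathcal G(R,J)=\{g=(h'-b_J)_+:h'\in\mathcal H_R,\ \mathcal L_n(g)\le r\}.$$

Put $\rho_l=\mathfrak R_k(\mathcal G(S\setminus J_l,J_l))$ and $\rho_{-1}=0$. Since $g_l\le h$, we have $g_l\in\mathcal G(S\setminus J_l,J_l)$.

For $l\ge1$, write $R=S\setminus J_l$. Let $\mathcal D_l$ consist of all vectors in $[0,4Hs_l/k]^n$ of the form

$$g-\mathbb E_K[g_K],\qquad g\in\mathcal G(R,J_l),\quad g_K\in\mathcal G(R\setminus K,J_l\cup K).$$

Here $K$ is a uniform $s_l$-block disjoint from $J_l$, and $g_K$ is chosen arbitrarily for each $K$. Put $\mathcal D_0=\mathcal G(S\setminus J_0,J_0)$, and replace any empty $\mathcal D_l$ by $\{0\}$.

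The class $\mathcal D_l$ depends only on $(J_l,S\setminus J_l)$. By (11), it contains $\Delta_l$ for every $h$ considered in Step 1. Subadditivity gives

$$\mathfrak R_k(\mathcal D_l)\le\rho_l+\mathbb E[\rho_{l-1}\mid S,J_l].$$

Every $h'$ in the definition of $\mathcal G(R,J)$ has $\mathcal L_n(h')\le r+\mathcal L_n(b_J)$. By contraction, (4) and the sub-root property,

$$\rho_l\le\psi(r)\sqrt{1+\mathcal L_n(b_{J_l})/r}.$$

Jensen's inequality, (10) and $B\theta\le r$ now imply $\mathbb E[\rho_l\mid S]\le\sqrt3\,2^{(M-l)/2}\psi(r)$. With $C_l=20(k/t_l)\mathfrak R_k(\mathcal D_l)$, we obtain

$$\sum_l\mathbb E[C_l\mid S]\le120\sum_l\frac k{s_l}\mathbb E[\rho_l\mid S]\le\frac{120\sqrt3\,\psi(r)}\theta\sum_{j\ge0}2^{-j/2}\le\frac{720\,\psi(r)}\theta.\tag{13}$$

*Step 4: one exponential bound for all scales.* Put $Z_l=\sup_{g\in\mathcal D_l}\Lambda_{K_l}(g)$ and $\lambda=\eta k/(128H)$. Condition on the chain and on $S\setminus J_0$, and reveal $S\cap K_0,\dots,S\cap K_M$ in this order.

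Both $\mathcal D_l$ and $C_l$ are determined before $S\cap K_l$ is revealed. Lemma B.2 applies at each step with $a=4Hs_l/k$, since $t_l\ge s_l/2$. Hence

$$\mathbb E\exp\Big(\lambda\sum_l(Z_l-C_l)\Big)\le1.$$

By the inequalities of Jensen and Markov, with probability at least $1-e^{-x}$ over $S$,

$$\sum_l\mathbb E[Z_l\mid S]\le\sum_l\mathbb E[C_l\mid S]+x/\lambda.$$

This event does not depend on $h$. On it, (12) and (13) give (5). □

**Proof of Theorem 3.2.** Put $\eta=\epsilon/16$ and

$$\bar r=1440^2\left(\frac{r^*}{\eta^2}+\Big(\frac{B^2r^*}{\eta^4}\Big)^{1/3}+\frac{(H_0+B)(x+1)}{\eta^2k}\right).$$

For each integer $j\ge1$, we apply Theorem 3.1 with $r=j\bar r$ and confidence parameter $x+j$. Take the largest admissible $\theta$ with $B\theta\le\eta r$. It exists because $\eta r\ge B/k$, and it satisfies $1/\theta\le2\max\{1,B/(\eta r)\}$. The definition of $\bar r$ gives

$$\frac{720\psi(r)}\theta\le1440\sqrt{rr^*}\max\Big\{1,\frac B{\eta r}\Big\}\le\eta r,\qquad\frac{128(H_0+B)(x+j)}{\eta k}\le\eta r.$$

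Thus the right side of (5) is at most $8\eta r$. The failure probabilities sum to less than $e^{-x}$.

For each $h\in\mathcal H_S$, use the least $j\ge1$ with $\mathcal L_n(h)\le j\bar r$. This gives

$$\mathcal U(h)-\mathcal L^{(m)}(h)\le\tfrac\epsilon2\big(\mathcal L_n(h)+\bar r\big).$$

We may assume $\mathcal U(h)>\mathcal L^{(m)}(h)$, so that $\mathcal L_n(h)\le\mathcal U(h)$. Rearranging yields $\mathcal U(h)\le(1+\epsilon)\mathcal L^{(m)}(h)+\epsilon\bar r$, which is (6). □

### B.3 TLRC Bound for Generic Transductive Learning

We begin with a standard use of minoration.

**Lemma B.3.** Under the hypotheses of Theorem 3.3, each $\mathcal F_R$ is a union of at most $N$ classes of complexity $\mathfrak R_k\le cr^*$, where $\log N\le ckr^*\log(e/r^*)$.

*Proof.* Translate by $\mathbf y$, so that the class lies in $[-1,1]^n$. Use the norm $\mathcal L_n(f^2)^{1/2}$, and consider only balls in $\mathcal F_R$ centered in $\mathcal F_R$. For a large constant $c_1$, put $N_0=\lceil e^{c_1kr^*}\rceil$ and $c_2=32(2c_1+3)$.

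Suppose that $\tau^2\ge c_2r^*$ and that a ball of radius $2\tau$ contains $N_0$ points at pairwise distance greater than $\tau$. By Theorem A.3, their restrictions to a uniform $k$-set are at pairwise Euclidean distance at least $\tau\sqrt{k/2}$, except with probability at most

$$N_0^2e^{-k\tau^2/32}\le4e^{-3kr^*}\le1/2.$$

By Theorem A.2, the ball has complexity at least $(c_0/2)\tau\sqrt{c_1r^*/2}$. For large $c_1$, this contradicts the bound $\psi(4\tau^2)\le2\tau\sqrt{r^*}$ from (7).

Thus every such ball is covered by at most $N_0$ balls of radius $\tau$. Start from radius $2$ and halve until the radius is below $2\sqrt{c_2r^*}$. This takes $\mathcal O(\log(e/r^*))$ steps. Each final ball has complexity at most $\psi(4c_2r^*)\le2\sqrt{c_2}\,r^*$. □

**Proof of Theorem 3.3.** Put $\eta=\epsilon/14$, $\bar B=2(1+B)$ and $a_l=2^{-l}$. If $\bar Br^*>\eta^4/4$, then (8) is trivial, because the losses are at most one. Otherwise let $M\ge1$ be the largest integer with $a_M^2\ge\bar Br^*/\eta^4$. Then

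$$a_M^2\le c_\epsilon\bar Br^*,\qquad M\le c\log(e/r^*).$$

For $l\in[M]$, define

$$s_l=\lfloor\eta^2a_lk/\bar B\rfloor,\qquad\varphi_l(z)=\big(\min\{\max\{z,a_l\},2a_l\}\big)^2-a_l^2.$$

We have $s_l\ge1$, since $\eta^2a_Mk/\bar B\ge k\sqrt{r^*/\bar B}\ge kr^*\ge1$. The function $\varphi_l$ is nondecreasing and $4a_l$-Lipschitz, with values in $[0,3a_l^2]$. For $z\in[0,1]$,

$$\sum_{l=1}^M\varphi_l(z)=(z^2-a_M^2)_+.\tag{14}$$

Fix $l$ and draw a uniform $s_l$-block $J$. For $f'\in\mathcal F_{S\setminus J}$, put

$$g_{f'}=\varphi_l(|f'-\mathbf y|-\eta a_l)\,\mathbf 1_{\{i:\,b_J(i)\le\eta a_l\}},\qquad Z_l=\sup_{f'}\Lambda_J(g_{f'}).$$

The class of these functions depends only on $(J,S\setminus J)$. By Lemma B.3 and contraction, it is a union of at most $N$ classes of complexity at most $ca_lr^*$. Apply Lemma B.2 to each of them, with $\lambda=\eta s_l/(48a_l^2)$, and add the exponential moments:

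$$\mathbb Ee^{\lambda Z_l}\le N\exp(c\lambda ka_lr^*/s_l).$$

By the inequalities of Jensen and Markov, except on an event of probability $e^{-x-l}$,

$$\mathbb E[Z_l\mid S]\le c_\epsilon\bar B\Big(r^*+\frac{a_l(\log N+x+l)}k\Big).$$

Summing over $l$ and using $r^*\ge1/k$, we obtain with probability at least $1-e^{-x}$

$$\sum_{l=1}^M\mathbb E[Z_l\mid S]\le c_\epsilon\bar B\Big(r^*\log\frac e{r^*}+\frac xk\Big).\tag{15}$$

Now fix $S$ and $f\in\mathcal F_S$, and write $d=|f-\mathbf y|$. At level $l$, take $f'=f_{S\setminus J}$. By (10), $g_{f'}\le\varphi_l(d)$. At points with $b_J(i)\le\eta a_l$, we also have

$$g_{f'}(i)\ge\varphi_l(d(i)-2\eta a_l)\ge\varphi_l((1-2\eta)d(i)).$$

The second inequality follows from monotonicity if $d(i)\ge a_l$. Otherwise its right side is zero.

By (10) and Markov's inequality, $\Pr[b_J(i)>\eta a_l\mid S,\ i\in J]\le\eta$. Also, $\Lambda_J(g)\ge(1-\eta)\mathcal U_J(g)-(1+\eta)\mathcal L_J^{(m)}(g)$ for $g\ge0$. Therefore

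$$\mathbb E[Z_l\mid S]\ge(1-\eta)^2\,\mathcal U\big(\varphi_l((1-2\eta)d)\big)-(1+\eta)\mathcal L^{(m)}(\varphi_l(d)).$$

Summing and using (14) gives

$$(1-6\eta)\,\mathcal U(\ell_f)\le(1+\eta)\mathcal L^{(m)}(\ell_f)+a_M^2+\sum_l\mathbb E[Z_l\mid S].$$

Since $(1+\eta)/(1-6\eta)\le1+\epsilon$, (15) proves (8). □

**Proof of Corollary 3.4.** The preceding proofs never use which side of the split is $S$. Both theorems therefore hold with the test and training sets exchanged. On the intersection of the two events, every $h\in\mathcal H_S$ satisfies

$$\mathcal U(\widehat h)\le(1+\epsilon)\mathcal L^{(m)}(h)+\Gamma\le(1+\epsilon)^2\mathcal U(h)+3\Gamma.\qquad\square$$

### B.4 Sharpness of the Bounds

**Proof of Theorem 3.5(a).** Let $z_R=\mathbf 1_R$ if $u\le m$ and $z_R=1-\mathbf 1_R$ otherwise. Thus $z_S$ is the indicator of the test set. For $\alpha>0$, put

$$\mathcal V_R=\{v\in[0,1]^n:\|v-z_R\|_1\le\alpha k\}.$$

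Translation invariance gives $\mathfrak R_k(\mathcal V_R)\le\alpha$. For $v\in\mathcal V_S$ and $R\subseteq S$, the vector

$$v_R=z_R+\frac{\alpha k}{\alpha k+|S\setminus R|}(v-z_R)$$

lies in $\mathcal V_R$ and satisfies $\|v_R-v\|_\infty\le|S\setminus R|/(\alpha k)$. Hence this family has influence at most $2/\alpha$.

Take

$$\mathcal H_R=\gamma\Big(\frac1{2\epsilon}+\mathcal V_R\Big),\qquad\gamma=\frac12\min\Big\{\epsilon H_0,\Big(\frac{B^2r^*}\epsilon\Big)^{1/3}\Big\},\qquad\alpha=\frac{2\gamma}B.$$

These classes lie in $[0,H_0]^n$ and have influence at most $B$. The localized class in (4) is empty for $r<\gamma/(2\epsilon)$. For larger $r$, its complexity is at most $\gamma\alpha\le\sqrt{rr^*}$, because $8\epsilon\gamma^3\le B^2r^*$. So (4) holds with $\psi(r)=\sqrt{rr^*}$. The choice $v=z_S$ gives

$$\mathcal U(h)-(1+\epsilon)\mathcal L^{(m)}(h)=\gamma/2.$$

For the other term, replace $\mathcal V_R$ by the fixed cube $[0,1]^n$, whose complexity is $1/2$. The same calculation applies with $\gamma=\frac12\min\{\epsilon H_0,r^*/\epsilon\}$. Use whichever construction has the larger $\gamma$. □

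**Proof of Theorem 3.5(b).** Here $S$ is the test set. Put $j=\lfloor x\rfloor$ and $s=\min\{\lfloor n/j\rfloor,1+\lfloor B/H_0\rfloor\}$. Choose disjoint sets $G_1,\dots,G_j$ of size $s$, with union $G$.

By symmetry, $|S\cap G|\ge sj/2$ with probability at least $1/2$. Hence there is $\pi\in\{0,1\}^j$ for which the event

$$|S\cap G|\ge sj/2,\qquad|S\cap G_l|\equiv\pi_l\pmod2\quad\text{for all }l$$

has probability at least $2^{-j-1}>e^{-x}$.

Set $h_R(i)=H_0$ if $i\in G_l$ and $|(R\cap G_l)\setminus\{i\}|\not\equiv\pi_l\pmod2$. Set $h_R(i)=0$ otherwise. Each value depends on the membership of at most $s-1$ other points, so the influence is at most $(s-1)H_0\le B$.

On the event above, $h_S=H_0\mathbf 1_{S\cap G}$. Its training loss is zero, and its test loss is at least

$$\frac{H_0sj}{2k}\ge\min\Big\{\frac{H_0}2,\frac{(H_0+B)j}{4k}\Big\}.$$

The claim follows from $j\ge3x/4$. □

**Proof of Theorem 3.5(c).** Take $\mathbf y=0$, and put

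$$E=kr^*/4,\qquad D=BE/2,\qquad a_i=\min\{1,\sqrt{D/i}\}.$$

The hypotheses give $E\ge1$ and $0.8\le D\le n/16$. Comparison with $\int_0^n\min\{1,D/z\}\,dz=D\log(en/D)$ yields

$$\tfrac12D\log(en/D)\le D\log(en/D)-1\le\sum_ia_i^2\le2D\log(en)\le E^2.\tag{16}$$

For $v\in\{0,1\}^n$, define

$$\chi_{v,R}(i)=\Big(1-\frac1E\sum_{j<i}a_j|v_j-\mathbf 1_R(j)|\Big)_+,\qquad f_{v,R}(i)=a_iv_i\chi_{v,R}(i).$$

Let $\mathcal F_R=\{f_{v,R}\}_v\subseteq[0,1]^n$. This is a parametrized model with $\beta=0$, with $W_{ij}=a_ia_j/E$ for $j<i$, and with $W_{ij}=0$ otherwise. Its row sums are at most $\sqrt{D/i}\cdot2\sqrt{Di}/E=B$.

Fix $R$. The factor $\chi_{v,R}(i)$ vanishes once the preceding weighted mismatches sum to $E$. Therefore

$$\|f_{v,R}-a\mathbf 1_R\chi_{v,R}\|_1=\sum_ia_i|v_i-\mathbf 1_R(i)|\chi_{v,R}(i)\le E+1\le2E.$$

Each $\chi_{v,R}$ is nonincreasing and takes values in $[0,1]$. It is thus a convex combination of indicators of initial segments, including the empty one. By Lévy's maximal inequality and (16), for every set $A$,

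$$\mathbb E_{\boldsymbol\sigma}\sup_v\sum_{i\in A\cap R}\sigma_ia_i\chi_{v,R}(i)\le\mathbb E_{\boldsymbol\sigma}\Big|\sum_{i\in A\cap R}\sigma_ia_i\Big|\le E.$$

It follows that $\mathfrak R_k(\mathcal F_R)\le3E/k\le r^*$. Hence (7) holds with $\psi\equiv r^*$.

For $v=\mathbf 1_S$ we have $f_{v,S}=a\mathbf 1_S$, whose training loss is zero. By symmetry and (16), with probability at least $1/2$ its test loss is at least

$$\frac1n\sum_ia_i^2\ge\frac D{2n}\log\frac{en}D=\frac{Br^*}{32}\log\frac{16e}{Br^*}.\qquad\square$$

### B.5 TLRC Bound for Transductive Kernel Learning

**Proof of Corollary 3.6.** Let $\mathcal F_R=\{f_{w,T}:\|w\|\le\mu\}$, where $T=[n]\setminus R$ if $u\le m$ and $T=R$ otherwise. This parametrized model has influence at most $B$.

To verify (7), we use the usual spectral calculation, as in [1, Lemma B.5]. Fix $T$ and diagonalize $n^{-1}\sum_i\Phi_i(T)\otimes\Phi_i(T)$, with decreasing eigenvalues $\nu_j\le\widehat\lambda_j$. In this basis, $\zeta=k^{-1}\sum_{i\in A}\sigma_i\Phi_i(T)$ satisfies $\mathbb E\zeta_j^2=\nu_j/k$.

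A difference $f-f_0$ in (7) has a weight vector $v$ with $\|v\|\le2\mu$ and $\sum_j\nu_jv_j^2\le r$. Apply the Cauchy–Schwarz inequality to $\langle v,\zeta\rangle$, separately over $j\le Q$ and $j>Q$. This proves (7) with

$$\psi(r)=\sqrt{rQ/k}+2\mu\Big(k^{-1}\sum_{j>Q}\widehat\lambda_j\Big)^{1/2}.$$

Its fixed point satisfies

$$1/k\le r^*\le Q/k+4\mu\Big(k^{-1}\sum_{j>Q}\widehat\lambda_j\Big)^{1/2}.$$

Choose $Q$ to attain the minimum in (9). If $r^*>1$, the bound is trivial. Otherwise apply Theorem 3.3 with $\epsilon=1$. □
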